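\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\obl}{\mathsf{obl}}
\newcommand{\perm}{\mathsf{perm}}
\newcommand{\non}{\mathord{\sim}}
\newcommand{\Args}{\mathit{Args}}
\newcommand{\Jargs}{\mathit{JArgs}}
\newcommand{\Rargs}{\mathit{RArgs}}
\newcommand{\Cargs}{\mathit{CArgs}}
\newcommand{\App}{\mathrm{App}}
\newcommand{\Bl}{\mathrm{Bl}}
\newcommand{\Sus}{\mathrm{Sus}}

\title{Weak Permission as Failure of Prohibition\\ in Every Deontic Argumentation Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Governatori and Rotolo proved that their wp-semantics yields weak permissions when two conflicting obligations have justified premises. For their theories, which are finite, propositional and without priorities, we give a polynomial-time semantics in which \emph{every} literal of \emph{every} theory is weakly permitted exactly when its prohibition is not justified. It is conflict-free, and it extends the wp-semantics, one clause of which we have to amend. It applies every applicable and unopposed rule, except possibly when the conclusion lies on a \emph{vicious circle}: a dependency cycle with a negative edge and no two opposed claims. Some exception is unavoidable. We also prove that a pattern of dependencies has no vicious circle if and only if the amended wp-semantics decides every argument of every theory over that pattern. This condition is coNP-complete, and it can be tested in polynomial time when the rules do not mention strong permission.
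\end{abstract}

\section{Introduction}
\label{sec:intro}

An action is weakly permitted when its prohibition cannot be established. In criminal law this is the closure rule \emph{nullum crimen sine lege} \cite{AB}. The notion is hard to capture in argumentation, because a weak permission is both an outcome of the debate and a premise for further arguments. Those arguments may in turn bear on the prohibition.

Grounded and stable semantics can fail to deliver weak permissions when obligations conflict \cite{Gov24}. Governatori and Rotolo \cite{GR} introduced the wp-semantics for this reason. The principle that guides them is an equivalence: a weak permission is justified iff the obligation to the contrary is not. Their main result \cite[Theorem~4]{GR} establishes a special case. If there are arguments for $\obl(l)$ and for $\obl(\neg l)$, and their proper subarguments are justified, then both $l$ and $\neg l$ are weakly permitted.

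We remove the hypotheses and obtain the whole equivalence. Theorem~\ref{thm:main} gives a semantics that satisfies it for all literals in all the theories of \cite{GR}. The semantics preserves the decisions of the wp-semantics (with a necessary amendment, explained in Section~\ref{sec:wp}) and is computable in polynomial time. It may withhold the conclusion of an applicable and unopposed rule, but only if that conclusion lies on a particular kind of cycle, which we call a vicious circle. Theorem~\ref{thm:boundary} shows that these cycles characterise the dependency patterns on which the wp-semantics can leave an argument undecided. They also characterise the patterns on which three basic postulates can fail to determine exactly one extension.

The paper is organised as follows. Section~\ref{sec:challenge} illustrates the problem. Section~\ref{sec:wp} recalls the wp-semantics and determines which weak permissions it justifies. Section~\ref{sec:new} presents the new semantics, and Section~\ref{sec:limits} studies vicious circles. Section~\ref{sec:discussion} discusses the results, Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:summary} gives a summary.

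\section{The Challenge of Deontic Closure}
\label{sec:challenge}

What happens when the applicability of a norm depends on the conflict in which it takes part? We modify the Sea Watch scenario of \cite{GR}.

\begin{example}\label{ex:rescue}
A decree forbids a rescue ($r$). Maritime law makes the rescue obligatory, provided that it is not forbidden. Someone who carried out a rescue that was not forbidden must be acquitted ($q$). We have the fact $r$ and the rules
\[
\Rightarrow\obl(\neg r),\qquad
\perm_w(r)\Rightarrow\obl(r),\qquad
\perm_w(r),\,r\Rightarrow\obl(q).
\]
To reject the prohibition, the wp-semantics must first justify $\perm_w(r)$. To justify $\perm_w(r)$, it must first reject the prohibition. It does neither, and it does not justify the prohibition. So the rescue is neither forbidden nor weakly permitted, and there is no acquittal.
\end{example}

Adding the missing weak permissions after the evaluation does not help, since the acquittal would still not follow. Weak permissions must trigger rules. Yet they cannot always do so.

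\begin{example}\label{ex:liar}
Suppose that the only rule is $\perm_w(a)\Rightarrow\obl(\neg a)$. If the prohibition is justified exactly when the premise of its only rule is, then $a$ is forbidden iff it is weakly permitted.
\end{example}

We therefore need a semantics that respects the meaning of weak permission everywhere, and that confines failures to apply a rule to a well-defined kind of circularity.

\section{The wp-Semantics and Weak Permission}
\label{sec:wp}

We recall the framework of \cite{GR}. Fix a finite set of atoms. A literal is an atom or its negation, and $\non l$ is the complement of the literal $l$. We call $l$, $\obl(l)$ and $\perm(l)$ \emph{natural claims}, and $\perm_w(l)$ a \emph{weak claim}. Two claims are \emph{opposed} if they form one of the pairs
\[
\{l,\non l\},\qquad \{\obl(l),\obl(\non l)\},\qquad \{\obl(l),\perm(\non l)\}.
\]
A weak claim is opposed to nothing.

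\begin{definition}[Theory and Argument]
A \emph{Deontic Argumentation Theory} is a pair $(F,R)$, where $F$ is a set of literals and $R$ is a finite set of rules $a_1,\dots,a_k\Rightarrow c$. Here $k\ge0$, the premises $a_i$ are claims, and the head $c$ is a natural claim. The \emph{steps} of the theory are its rules, the step $\Rightarrow f$ for each $f\in F$, and, for each literal $l$, the \emph{built-in} steps
\[
\Rightarrow\perm_w(l)\qquad\text{and}\qquad\obl(l)\Rightarrow\perm(l).
\]
An \emph{argument} is a finite tree, formed by a step and one argument for each of its premises. Its conclusion $C(A)$ is the head of that step. It is \emph{imaginary} if $C(A)$ is weak, and \emph{natural} otherwise. The \emph{claims of} $A$ are the conclusions of its subarguments, $A$ included. $\Args$ is the set of all arguments.
\end{definition}

\begin{definition}[Attack, Support and Undercut]\label{def:attack}
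$A$ \emph{attacks} $B$ if $C(A)$ is opposed to a claim of $B$, or if $C(A)=\obl(\non l)$ and $B$ is the imaginary argument $\perm_w(l)$. A set $S$ of arguments \emph{supports} $A$ if it contains all proper subarguments of $A$. It \emph{undercuts} $B$ if it supports an attacker of a proper natural subargument of $B$.
\end{definition}

\begin{definition}[wp-Semantics]\label{def:wp}
Let $S,N\subseteq\Args$. An argument $A$ is \emph{wp-rejected} by $(S,N)$ if
\begin{itemize}
\item $A$ is imaginary and has an attacker in $S$; or
\item $A$ is natural and has a proper subargument in $N$ or an attacker supported by $S$.
\end{itemize}
It is \emph{wp-acceptable} by $(S,N)$ if
\begin{itemize}
\item $A$ is imaginary and all its attackers are wp-rejected by $(S,N)$; or
\item $A$ is natural, $S$ supports $A$, and every attacker of $A$ is undercut by $S$ or has a proper subargument in $N$.
\end{itemize}
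Put $J_0=N_0=\emptyset$. Let $J_{i+1}$ and $N_{i+1}$ be the sets of arguments that are respectively wp-acceptable and wp-rejected by $(J_i,N_i)$. Then $\Jargs=\bigcup_iJ_i$ and $\Rargs=\bigcup_iN_i$. An argument is \emph{decided} if it lies in $\Jargs\cup\Rargs$.
\end{definition}

We have amended one clause. Where we ask that the attacker have a proper subargument in $N$, Definition~11 of \cite{GR} asks that the attacker itself be in $N$. This cannot be the intended reading. For the rules $\Rightarrow\obl(a)$ and $\Rightarrow\obl(\neg a)$, every natural argument lies in $N_1$, so both obligations would enter $J_2$, contrary to \cite[Theorem~3]{GR}. The proof of that theorem uses only the undercut alternative. Keeping only that alternative gives subsets of our $\Jargs$ and $\Rargs$, because both notions are monotone in $(S,N)$. Hence the semantics of Section~\ref{sec:new} extends that reading too. From now on, ``wp-semantics'' refers to Definition~\ref{def:wp}.

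There may be infinitely many arguments, so we first describe the semantics in terms of claims. We use Van Gelder's alternating fixpoint \cite{VG}, in essentially the form that Maier \cite{Maier} gave it for ambiguity blocking. For a set $X$ of claims, let $\App(X)$ be the set of heads of steps whose premises all lie in $X$. The claims \emph{blocked} by $X$ are
\[
\Bl(X)=\{c: c\text{ is opposed to a member of }\App(X)\}\cup\{\perm_w(l):\obl(\non l)\in X\}.
\]
Let $\Args[X]$ be the set of arguments all of whose claims lie in $X$. An argument \emph{avoids} $X$ if none of its claims lies in $X$. For a set $Z$ of natural claims, put
\[
\Gamma_Z(X)=\{C(A): A\text{ avoids }\Bl(X)\cup Z\}.
\]
Avoidance passes to subarguments. So $\Args[\Gamma_Z(X)]$ consists of exactly the arguments avoiding $\Bl(X)\cup Z$, its set of conclusions is $\Gamma_Z(X)$, and
\begin{equation}\label{eq:unfold}
\Gamma_Z(X)=\App(\Gamma_Z(X))\setminus(\Bl(X)\cup Z).
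\end{equation}
The operator $\Gamma_Z$ reverses inclusions. Define
\[
X_0=\emptyset,\qquad Y_k=\Gamma_Z(X_k),\qquad X_{k+1}=\Gamma_Z(Y_k).
\]
By induction, the $X_k$ increase, the $Y_k$ decrease, $X_k\subseteq Y_k$, and every fixed point of $\Gamma_Z$ lies between $X_k$ and $Y_k$. Call the limits $L_Z$ and $U_Z$. Then $L_Z=\Gamma_Z(U_Z)$ and $U_Z=\Gamma_Z(L_Z)$. The claims in $O_Z=U_Z\setminus L_Z$ are \emph{open} for $Z$. We omit $Z$ when it is empty.

\begin{theorem}\label{thm:finite}
In every theory, $\Jargs=\Args[L]$ and $\Rargs=\Args\setminus\Args[U]$. In particular, all arguments are decided iff $O=\emptyset$.
\end{theorem}

\begin{proof}
By monotonicity, the sets $J_i$ and $N_i$ increase with $i$. Hence each $J_i$ is closed under subarguments.

We first show by induction that $J_i\subseteq\Args[L]$ and $N_i\cap\Args[U]=\emptyset$. Assume this for $i$. Every argument supported by $J_i$ has its conclusion in $\App(L)$. So an argument wp-rejected by $(J_i,N_i)$ has a claim in $\Bl(L)$ or a subargument in $N_i$, and it is not in $\Args[U]$. Likewise, an argument undercut by $J_i$ has a proper subargument outside $\Args[U]$.

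Let $A\in J_{i+1}$. If $A=\perm_w(l)$, then no argument for $\obl(\non l)$ is in $\Args[U]$, so $\obl(\non l)\notin U$. If $A$ is natural, every attacker has a proper subargument outside $\Args[U]$. But every member of $\App(U)$ has an argument whose proper subarguments are all in $\Args[U]$, so no such member is opposed to $C(A)$. In both cases $C(A)\notin\Bl(U)$. The proper subarguments of $A$ lie in $\Args[L]$. Thus $A$ avoids $\Bl(U)$, that is, $A\in\Args[L]$.

For the converse, we show by induction on $k$ that $\Args[X_k]\subseteq\Jargs$, and we deduce along the way that $\Args\setminus\Args[Y_k]\subseteq\Rargs$. The set $\Args[X_0]$ is empty. Assume the first inclusion for $k$. As $X_k$ is finite, some $J_i$ contains an argument for each of its members. Then $J_i$ supports an argument for each member of $\App(X_k)$. Hence every argument with conclusion in $\Bl(X_k)$ is in $N_{i+1}$, and every argument outside $\Args[Y_k]$ is in $N_{i+2}$.

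Now let $A\in\Args[X_{k+1}]$, so that $A$ avoids $\Bl(Y_k)$. We use induction on the height of $A$. If $A$ is imaginary, its attackers have conclusions outside $Y_k$. They lie in $N_{i+2}$, and so $A\in J_{i+2}$. If $A$ is natural, it is supported by some $J_j$ with $j\ge i+2$. An attacker of $A$ has its conclusion outside $\App(Y_k)$, so it has a proper subargument outside $\Args[Y_k]$, hence in $N_j$. Thus $A\in J_{j+1}$. Taking $k$ large proves both equalities.

Finally, every open claim has an argument in $\Args[U]\setminus\Args[L]$, which gives the last assertion.
\end{proof}

This already turns the sufficient condition of \cite[Theorem~4]{GR} into a necessary and sufficient one.

\begin{corollary}\label{cor:criterion}
The argument $\perm_w(l)$ is in $\Jargs$ iff some rule for $\obl(l)$ or $\perm(l)$ has all its premises in $L$, or every rule for $\obl(\non l)$ has a premise outside $U$.
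\end{corollary}

\begin{proof}
We have $\perm_w(l)\in L$ iff $\obl(\non l)\notin U$. By \eqref{eq:unfold}, this means that $\obl(\non l)\in\Bl(L)$ or $\obl(\non l)\notin\App(U)$. The built-in step for $\perm(l)$ adds no further case, since $\obl(l)\in L$ implies $\obl(l)\in\App(L)$.
\end{proof}

The amendment also preserves the inclusion of the grounded extension \cite[Theorem~5]{GR}, if attacks on imaginary arguments are propagated as in several examples of \cite{GR}. This proviso is needed: given $\Rightarrow\obl(\neg a)$ and $\perm_w(a)\Rightarrow b$, the argument for $b$ is otherwise unattacked.

\begin{corollary}
Extend the attack relation so that an attack on an imaginary argument is an attack on every argument containing it. The grounded extension of the resulting graph is included in the set $\Jargs$ of Definition~\ref{def:wp}.
\end{corollary}

\begin{proof}
The grounded extension is the least fixed point of Dung's monotone defence operator \cite{Dung}. So it suffices to show that an argument $A$ defended by $\Args[L]$ avoids $\Bl(U)$. If it does not, $A$ has a natural attacker $B$ whose proper subarguments lie in $\Args[U]$. Some $D\in\Args[L]$ attacks $B$. The attacked claim is in $\Bl(L)$, hence outside $U$, so it is $C(B)$. Then $C(D)$ is opposed to $C(B)\in\App(U)$, contradicting $C(D)\in L$.
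\end{proof}

\section{A Closed Semantics for Weak Permission}
\label{sec:new}

We start from three postulates. The first is the principle called (A-WeakPerm) in \cite{GR}. The other two express the treatment of natural arguments at which the wp-semantics aims.

\begin{definition}[Postulates]
A set $E$ of arguments satisfies
\begin{itemize}
\item \emph{Closure} if, for every literal $l$, $\perm_w(l)\in E$ iff no member of $E$ concludes $\obl(\non l)$;
\item \emph{Caution} if every natural member of $E$ is supported by $E$ and has no attacker supported by $E$;
\item \emph{Detachment} for a natural argument $A$ if $A\in E$ whenever $E$ supports $A$ and supports no attacker of $A$.
\end{itemize}
$E$ is an \emph{exact extension} if it satisfies Closure, Caution, and Detachment for all natural arguments.
\end{definition}

Caution makes $E$ closed under subarguments. Together with Closure it makes $E$ conflict-free. Indeed, an attacker in $E$ is natural and so is supported by $E$; Caution then excludes a natural target in $E$, and Closure excludes an imaginary one.

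\begin{lemma}\label{lem:fixed}
If $M=\Gamma_Z(M)$, then $\Args[M]$ satisfies Closure, Caution, and Detachment for all natural arguments with conclusion outside $Z$. The map $M\mapsto\Args[M]$ is a bijection from the fixed points of $\Gamma$ to the exact extensions.
\end{lemma}

\begin{proof}
Let $E$ be closed under subarguments, with set of conclusions $M$. The conclusions of the arguments supported by $E$ form $\App(M)$. Hence
\begin{itemize}
\item[$(*)$] a natural argument has an attacker supported by $E$ iff one of its natural claims is in $\Bl(M)$.
\end{itemize}
If $M=\Gamma_Z(M)$, then $E=\Args[M]$ consists of the arguments avoiding $\Bl(M)\cup Z$, and its set of conclusions is $M$. Closure follows from the definition of $\Bl$, since $Z$ has no weak claims. Caution and the stated case of Detachment follow from $(*)$.

Conversely, let $E$ be exact, with set of conclusions $M$. By Closure, Caution and $(*)$, no member of $E$ has its conclusion in $\Bl(M)$. So all members avoid $\Bl(M)$. By induction on height, Closure and Detachment put every argument avoiding $\Bl(M)$ in $E$. Thus $E=\Args[\Gamma(M)]$ and $M=\Gamma(M)$. The map is injective because $M$ is the set of conclusions of $\Args[M]$.
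\end{proof}

Next we define the circularity that will license an exception to Detachment.

\begin{definition}[Vicious Circle]\label{def:vicious}
The \emph{dependency graph} of a theory has the claims as vertices. A step with head $c$ contributes, for each premise $a$, a \emph{positive} edge $a\to c$, and a \emph{negative} edge $a\dashv d$ for every $d$ opposed to $c$. For every $l$ there is also a negative \emph{closure edge} $\obl(\non l)\dashv\perm_w(l)$.

A \emph{vicious circle} is a simple directed cycle, possibly a loop, which has a negative edge and on which no two claims are opposed.
\end{definition}

\begin{example}
The rules $\perm_w(a)\Rightarrow\perm(\neg a)$ and $\perm_w(\neg a)\Rightarrow\perm(a)$ give the cycle
\[
\obl(\neg a)\dashv\perm_w(a)\dashv\obl(a)\dashv\perm_w(\neg a)\dashv\obl(\neg a).
\]
So there is recursion through weak permission. However, every cycle contains both obligations, and none is vicious.
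\end{example}

Finding a vicious circle is NP-hard (Theorem~\ref{thm:complexity}). The key fact is that whenever some claim is open, vicious circles of open claims exist, and some of them can be selected efficiently and without arbitrary choices.

\begin{definition}[Circuit]
Let $Z$ be a set of natural claims. The \emph{residual graph} $H_Z$ has vertex set $O_Z$. Between these vertices it keeps the closure edges and the edges contributed by steps whose premises all lie in $U_Z$. A strongly connected component of $H_Z$ is \emph{initial} if no edge of $H_Z$ enters it from outside.

An \emph{anchor} is a claim in $O_Z\cap\App(L_Z)$. A \emph{circuit} is a closed walk $x_0,\dots,x_{k-1},x_0$ in $H_Z$, with $k\ge1$, whose last edge is negative and whose other negative edges all enter anchors.
\end{definition}

\begin{lemma}\label{lem:circle}
Every initial component of $H_Z$ contains a circuit, and its shortest circuits are vicious circles.
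\end{lemma}

\begin{proof}
We establish three properties of anchors.

(i) \emph{Every claim in $O_Z$ is reached from an anchor by zero or more positive edges of $H_Z$.} Take an argument for it in $\Args[U_Z]$. Descend to an immediate subargument with conclusion in $O_Z$ for as long as there is one. The step at which we stop has all its premises in $L_Z$, so its head is an anchor. The steps traversed supply the path.

(ii) \emph{Every anchor $u$ is entered by a negative edge of $H_Z$.} Since $u\in U_Z$, we have $u\notin\Bl(L_Z)\cup Z$. Since $u\in\App(L_Z)\setminus L_Z$, equation \eqref{eq:unfold} gives $u\in\Bl(U_Z)$. If $u=\perm_w(l)$, then $\obl(\non l)\in O_Z$, and we take the closure edge. Otherwise $u$ is opposed to some $c\in\App(U_Z)\setminus\App(L_Z)$. A step for $c$ with premises in $U_Z$ has a premise $a\in O_Z$, and it contributes $a\dashv u$.

(iii) \emph{No anchor is opposed to a claim in $O_Z$.} A claim opposed to an anchor lies in $\Bl(L_Z)$, hence outside $U_Z$.

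Let $K$ be an initial component. Starting in $K$, walk backwards, using (i) and (ii) alternately. The walk stays in $K$, and some anchor recurs. We obtain a closed walk that has a negative edge and whose negative edges all enter anchors. So $K$ contains a circuit.

Let $x_0,\dots,x_{k-1},x_0$ be a shortest circuit in $K$, and let $0\le i<j<k$. If $x_i=x_j$, deleting the part between them gives a shorter circuit. Suppose that $x_i$ and $x_j$ are opposed. By (iii), $x_j$ is not an anchor, so the edge from $x_{j-1}$ to $x_j$ is positive. The step that contributes it also contributes $x_{j-1}\dashv x_i$ to $H_Z$. Then $x_i,\dots,x_{j-1},x_i$ is a shorter circuit in $K$. Hence the claims on the circuit are distinct and no two are opposed.
\end{proof}

\begin{definition}[Closed wp-Semantics]\label{def:closed}
Let $\Sus(Z)$ be the set of natural claims that lie on a shortest circuit of some initial component of $H_Z$. Put
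\[
Z_0=\emptyset,\qquad Z_{k+1}=Z_k\cup\Sus(Z_k),\qquad Z^*=\bigcup_kZ_k.
\]
The members of $Z^*$ are \emph{suspended}. The \emph{closed wp-extension} is $\Cargs=\Args[M^*]$, where $M^*=L_{Z^*}$.
\end{definition}

\begin{example}
In Example~\ref{ex:rescue}, the open claims are
\[
\obl(\neg r),\quad\perm(\neg r),\quad\perm_w(r),\quad\obl(q),\quad\perm(q),\quad\perm_w(\neg q).
\]
The only initial component is the circuit $\obl(\neg r)\dashv\perm_w(r)\dashv\obl(\neg r)$. We suspend $\obl(\neg r)$, after which nothing is open, and
\[
M^*=\{r,\ \perm_w(r),\ \perm_w(\neg r),\ \obl(q),\ \perm(q),\ \perm_w(q)\}.
\]
The acquittal is justified. Here $\Cargs$ is even exact, because it supports the argument for $\obl(r)$, which attacks the suspended prohibition.
\end{example}

The next lemma says that a suspension never overturns an earlier decision.

\begin{lemma}\label{lem:persist}
Let $Z,Z'$ be sets of natural claims with $Z\subseteq Z'\subseteq Z\cup O_Z$. Then $L_Z\subseteq L_{Z'}\subseteq U_{Z'}\subseteq U_Z$.
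\end{lemma}

\begin{proof}
Write $X_k,Y_k$ and $X'_k,Y'_k$ for the two alternating sequences. Suppose that $X_k\subseteq X'_k$, as is the case for $k=0$. Then $Y'_k\subseteq Y_k$. An argument in $\Args[X_{k+1}]$ avoids $\Bl(Y_k)\cup Z$. It also avoids $O_Z$, since $X_{k+1}\subseteq L_Z$. So it avoids $\Bl(Y'_k)\cup Z'$, and $X_{k+1}\subseteq X'_{k+1}$. Now pass to the limits.
\end{proof}

We can now state the main result. Let $n$ be the number of claims and $s$ the total number of occurrences of claims in the steps. Call a set $V$ of claims \emph{self-contained} if it contains the premises of every step with head in $V$, every claim opposed to a member of $V$, and $\obl(\non l)$ whenever it contains $\perm_w(l)$.

\begin{theorem}\label{thm:main}
For every Deontic Argumentation Theory:
\begin{enumerate}
\item $\Cargs$ satisfies Closure and Caution. In particular, it is conflict-free and closed under subarguments.
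\item $\Jargs\subseteq\Cargs$ and $\Cargs\cap\Rargs=\emptyset$.
\item $\Cargs$ satisfies Detachment for every natural argument whose conclusion is not suspended. Every suspended claim lies on a vicious circle whose claims all belong to $O$, the set left open by the wp-semantics.
\item If some rule for $\obl(l)$ or $\perm(l)$ has all its premises in $M^*$, then $\perm_w(l)\in\Cargs$.
\item $M^*$ is the set of conclusions of $\Cargs$, and it is computable in time $\mathcal O(n^2s)$.
\item The construction commutes with renamings of the literals that preserve complementation. If $V$ is self-contained, then $M^*\cap V$ depends only on the steps with head in $V$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every cycle contains a natural claim, since an edge into a weak claim starts at an obligation. By Lemma~\ref{lem:circle}, $\Sus(Z)$ is therefore nonempty whenever $O_Z$ is. Also, $\Sus(Z)\subseteq O_Z$ is disjoint from $Z$. So $Z^*$ is reached in at most $n$ rounds, and $O_{Z^*}=\emptyset$. Thus
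\[
M^*=L_{Z^*}=U_{Z^*}=\Gamma_{Z^*}(M^*).
\]
It follows that $M^*$ is the set of conclusions of $\Cargs$. Lemma~\ref{lem:fixed} gives item 1 and the first sentence of item 3.

By Lemma~\ref{lem:persist}, $L\subseteq L_{Z_k}\subseteq U_{Z_k}\subseteq U$ for all $k$. With Theorem~\ref{thm:finite}, this gives item 2. It also gives $O_{Z_k}\subseteq O$, so Lemma~\ref{lem:circle} completes item 3. Under the hypothesis of item 4, $\obl(\non l)\in\Bl(M^*)$. So $\obl(\non l)\notin M^*$, and Closure applies.

For item 5, one evaluation of $\Gamma_Z$ takes time $\mathcal O(s)$ by forward chaining, so $L_Z$ and $U_Z$ take time $\mathcal O(ns)$. Each claim is opposed to at most two claims, so $H_Z$ has $\mathcal O(s)$ edges. Let $\delta$ be the directed distance in $H_Z$ after the negative edges that do not enter anchors are deleted. The shortest circuit that starts at $d$ and visits $x$ has length
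\[
\delta(d,x)+\min\{\delta(x,a): a\dashv d\text{ in }H_Z\}+1,
\]
with value $\infty$ if there is none. One forward and one backward breadth-first search for each $d$ give all these numbers. Minimising within each initial component gives $\Sus(Z)$. So each of the at most $n$ rounds takes time $\mathcal O(ns)$.

For item 6, no definition refers to the names of literals. Let $V$ be self-contained. Then $\Gamma_Z(X)\cap V$ is determined by $X\cap V$, $Z\cap V$ and the steps with head in $V$. Hence $L_Z\cap V$, $U_Z\cap V$ and the anchors in $V$ are determined by $Z\cap V$ and those steps. Every edge that ends in $V$ starts in $V$, and it is a closure edge or comes from one of those steps. So the initial components that meet $V$ lie in $V$, and they and their circuits are determined by the same data. By induction, those steps determine every $Z_k\cap V$, and therefore $M^*\cap V$.
\end{proof}

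Items 2 and 4 recover the conclusion of \cite[Theorem~4]{GR} for the new semantics. Item 1 needs neither a conflict nor any assumption on premises.

\section{Vicious Circles and the Limits of Closure}
\label{sec:limits}

We now show that vicious circles are the exact obstruction at the level of dependencies. A \emph{pattern} $G$ is a set of pairs $(a,c)$, where $a$ is a claim and $c$ is a natural claim. A theory is \emph{over} $G$ if $(a,c)\in G$ whenever $a$ is a premise of one of its rules with head $c$. Facts and rules without premises are unrestricted. Let $D(G)$ be the dependency graph of the theory with rules $a\Rightarrow c$ for $(a,c)\in G$. It contains the dependency graph of every theory over $G$.

\begin{theorem}\label{thm:boundary}
For every pattern $G$ the following are equivalent.
\begin{enumerate}
\item[(a)] $D(G)$ has no vicious circle.
\item[(b)] The wp-semantics decides every argument of every theory over $G$.
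\item[(c)] $\Jargs$ satisfies Closure in every theory over $G$, and continues to do so when one rule $x\Rightarrow\obl(z)$ is added, where $x$ is an old claim and $z$ is a new atom.
\item[(d)] Every theory over $G$ has exactly one exact extension.
\end{enumerate}
When these conditions hold, that extension is $\Jargs=\Cargs$.
\end{theorem}

\begin{proof}
Assume (a). By Lemma~\ref{lem:circle}, a theory without vicious circles has $L=U$. So $L$ is the only fixed point of $\Gamma$, and nothing is suspended. Theorem~\ref{thm:finite} and Lemma~\ref{lem:fixed} give (b), (d) and the last sentence. They also give (c), because the added rule creates no vicious circle. Indeed, no edge leads from a new claim to an old one, and the only cycle of new claims contains both $\obl(z)$ and $\obl(\neg z)$.

Now assume that (a) fails. Take a shortest vicious circle $x_0,\dots,x_{k-1}$ of $D(G)$, with indices modulo $k$, and let $V$ be its set of claims. Call $x_i$ an \emph{entry} if the edge of the circle into $x_i$ is negative. The $m\ge1$ entries divide the circle into consecutive segments $S_1,\dots,S_m$, each beginning with an entry. Let $e_t$ be the last claim of $S_t$, with $t$ modulo $m$.

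We build a theory over $G$ without facts.
\begin{itemize}
\item If $x_i$ is not an entry, include the rule $x_{i-1}\Rightarrow x_i$, unless it is a built-in step.
\item If $x_i$ is a natural entry, its edge comes from a step $x_{i-1}\Rightarrow c_i$ with $c_i$ opposed to $x_i$. This step is not built-in, for otherwise $x_{i-1}=\obl(l)$ and $x_i=\obl(\non l)$ would be opposed. Include the rules $x_{i-1}\Rightarrow c_i$ and $\Rightarrow x_i$.
\end{itemize}
Every entry, natural or weak, is now the head of a step without premises. Each $c_i$ lies outside $V$ and belongs to $\Bl(X)$ for every $X$.

Call $X$ \emph{tame} if all obligations in $X$ belong to $V$. Every set $\Gamma(X)$ is tame, since an obligation outside $V$ that heads a step is some $c_i$. Each premise of a step is in $V$ or is an obligation. Hence $\Gamma(X)=\Gamma(X\cap V)$ for tame $X$. We claim that, for $Q\subseteq V$,
\begin{equation}\label{eq:segments}
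\Gamma(Q)\cap V=\bigcup\{S_t: e_{t-1}\notin Q\}.
\end{equation}

First we show that $\Bl(Q)\cap V$ consists of the entries $x_j$ with $x_{j-1}\in Q$. These are blocked by construction. A weak claim on the circle is an entry, and only its predecessor can block it. Suppose that a natural claim $x_j$ is blocked. The blocking step has a natural head outside $V$, so it has exactly one premise $x_i\in Q$. It contributes an edge $x_i\dashv x_j$, which closes $x_j,\dots,x_i$ into a vicious circle. By minimality, $i=j-1$. As above, the step is not built-in. So it is the rule $x_{j-1}\Rightarrow c_j$, and $x_j$ is an entry.

It follows that $S_t\subseteq\Gamma(Q)$ if $e_{t-1}\notin Q$. Conversely, take an argument avoiding $\Bl(Q)$ whose conclusion $x_j\in S_t$ is not an entry. Its last step has one premise, and we show that this premise lies in $S_t$. This is clear if the premise is $x_{j-1}$. Otherwise the step is built-in. Its premise is then an obligation in $\Gamma(Q)$, hence some $x_i\in V$ with $i\ne j-1$. The edge $x_i\to x_j$ closes $x_j,\dots,x_i$ into a shorter cycle without opposed claims. By minimality this cycle has no negative edge, so $x_i\in S_t$. Descending through the finite argument, we therefore reach the entry of $S_t$. That entry is not blocked, so $e_{t-1}\notin Q$. This proves \eqref{eq:segments}.

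By \eqref{eq:segments} and tameness, the lower sets of the alternating sequence are disjoint from $V$, and the upper sets contain $V$. So $V\subseteq O$, and (b) fails.

Add the rule $x_0\Rightarrow\obl(z)$. This does not change the alternating sequence on old claims. Neither $L$ nor $U$ blocks $\obl(z)$, so $\obl(z)\in U\setminus L$. Thus neither $\obl(z)$ nor $\perm_w(\neg z)$ is in $L$, and (c) fails.

Finally, return to the theory without the added rule. A fixed point $M$ of $\Gamma$ is tame, so it is determined by $M\cap V$. By \eqref{eq:segments}, $M\cap V$ is a union of segments, and it contains $S_t$ iff it does not contain $S_{t-1}$. If $m$ is odd, this is impossible. If $m$ is even, there are two such unions $Q$. For each of them, $M=\Gamma(Q)$ satisfies $M\cap V=Q$, so $\Gamma(M)=\Gamma(Q)=M$. By Lemma~\ref{lem:fixed} there are zero or two exact extensions, and (d) fails.
\end{proof}

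In a finite logic program, only cycles with an odd number of negative edges can prevent the existence of a fixed point \cite{PY}. One might hope to restrict the exception in Theorem~\ref{thm:main} to odd vicious circles, at the cost of item 5 or 6. No semantics can do this.

\begin{theorem}\label{thm:parity}
There is a theory without an exact extension in which every vicious circle has exactly one negative edge. There is also one in which every vicious circle has exactly two negative edges.
\end{theorem}

\begin{proof}
In Example~\ref{ex:liar}, the only vicious circle is $\obl(\neg a)\dashv\perm_w(a)\to\obl(\neg a)$. By \eqref{eq:unfold}, a fixed point of $\Gamma$ would contain $\obl(\neg a)$ iff it contained $\perm_w(a)$, contradicting Closure.

For the second theory, take atoms $a_i$ with $i$ modulo $4$. Write $g_i=\obl(a_i)$, $h_i=\obl(\neg a_i)$ and $w_i=\perm_w(\neg a_i)$. The rules are
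\[
w_{i+2}\Rightarrow g_i,\qquad g_{i+2}\Rightarrow h_i,\qquad h_i\Rightarrow\perm(\neg a_{i+1}).
\]
Only the claims $g_i,h_i,w_i$ have outgoing edges. Their incoming edges are as follows.
\[
\begin{array}{c|c|c}
 &\text{positive, from}&\text{negative, from}\\ \hline
g_i& w_{i+2}& g_{i+2},\ h_{i-1},\ h_i\\
h_i& g_{i+2}& w_{i+2},\ g_i\\
w_i& \text{none}& g_i
\end{array}
\]
Suppose that a vicious circle contains $h_i$. It omits $g_i$, and hence $w_i$. The successor of $h_i$ must be $g_{i+1}$. Its predecessor is $g_{i+2}$ or $w_{i+2}$, so the circle contains $g_{i+2}$ and omits $h_{i+2}$. The only remaining predecessor of $g_{i+2}$ is $h_{i+1}$, which is opposed to $g_{i+1}$. So no vicious circle contains any $h_i$. Every vicious circle therefore goes from some $g_i$ to $g_{i+2}$ and back, with one negative edge in each direction.

Let $M$ be a fixed point of $\Gamma$. By \eqref{eq:unfold}, a claim in the table is in $M$ iff its positive predecessor, if it has one, is in $M$ and none of its negative predecessors is. If $g_{i+2}\in M$, then $w_{i+2},g_i\notin M$. Hence $h_i\in M$ iff $g_{i+2}\in M$. Substituting, we get
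\[
g_i\in M\quad\text{iff}\quad g_{i+1}\notin M\text{ and }g_{i+2}\notin M.
\]
This forces $M$ to contain at least one $g_i$, and it excludes any two of them. But if $g_i$ is the only one, it forces $g_{i+1}\in M$. So there is no fixed point, and Lemma~\ref{lem:fixed} applies.
\end{proof}

The second theory relies on strong permission. The same feature makes condition (a) hard to test.

\begin{theorem}\label{thm:complexity}
Deciding whether a pattern satisfies the conditions of Theorem~\ref{thm:boundary} is coNP-complete. If no claim $\perm(l)$ occurs in the pattern, it can be decided in time $\mathcal O(n(n+|G|))$.
\end{theorem}

\begin{proof}
A vicious circle is a certificate of failure. For hardness we adapt the reduction for paths avoiding forbidden pairs \cite{GMO}. Take a formula in conjunctive normal form with clauses $K_1,\dots,K_m$. For each pair of complementary literal occurrences take a new atom $q$, and assign $\obl(q)$ to one occurrence and $\obl(\neg q)$ to the other. Take further atoms $b_0,\dots,b_m$. For an occurrence in $K_j$ that has been assigned $\obl(t_1),\dots,\obl(t_r)$, put in the pattern the pairs given by
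\[
b_{j-1}\Rightarrow\perm(\non t_1),\qquad
\obl(t_i)\Rightarrow\perm(\non t_{i+1})\quad(1\le i<r),\qquad
\obl(t_r)\Rightarrow b_j.
\]
If $r=0$, use $b_{j-1}\Rightarrow b_j$. Finally add $b_m\Rightarrow\neg b_0$.

Discard the claims without outgoing edges, and the edges between opposed obligations. None of these lies on a vicious circle. What remains is the edge $b_m\dashv b_0$ and one path
\[
b_{j-1}\dashv\obl(t_1)\dashv\cdots\dashv\obl(t_r)\to b_j
\]
for each occurrence. These paths have disjoint interiors. So a cycle chooses one occurrence from each clause, and it is vicious iff no two chosen occurrences are complementary. Hence a vicious circle exists iff the formula is satisfiable.

Suppose now that strong permission does not occur in $G$. The claims $\perm(l)$ have no outgoing edges, and no edge contributed by a built-in step lies on a vicious circle. Delete these claims and edges. Each remaining natural claim $x$ is opposed to exactly one remaining claim $\bar x$, and $x$ and $\bar x$ have the same predecessors.

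For each claim $d$, search for a path from $d$ to the source of a negative edge into $d$, avoiding $\bar d$ if $d$ is natural. A vicious circle provides such a path for some $d$. Conversely, let $d=x_0,\dots,x_{k-1}$ be a shortest such path. If $x_i$ and $x_j$ were opposed with $i<j$, then $i>0$, and $x_{i-1}$ would be a predecessor of $x_j$. This would shorten the path. So the path closes into a vicious circle. There are at most $n$ searches, each in a graph of size $\mathcal O(n+|G|)$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

By Theorem~\ref{thm:parity}, no semantics satisfies all three postulates on all theories. We keep Closure, since it is what weak permission means, and Caution, since it protects against unsupported or contested obligations. Detachment then holds for every conclusion that is not on a vicious circle. This includes conclusions that depend on such a circle, like the acquittal in Example~\ref{ex:rescue}.

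Suspension may occur even when exact extensions exist. The rules $\perm_w(a)\Rightarrow\obl(\neg b)$ and $\perm_w(b)\Rightarrow\obl(\neg a)$ have two, and exchanging $a$ with $b$ exchanges them. Choosing one would be the kind of ad hoc adjudication rejected in \cite{GR}, and no semantics that returns a single extension and commutes with renaming can do so. The closed wp-semantics suspends both prohibitions.

The results have limits. We do not claim that the suspended set is the smallest possible in each theory. Theorem~\ref{thm:boundary} concerns all theories over a pattern, so a particular theory with a vicious circle may still be fully decided. Facts can be attacked in the framework of \cite{GR}, and so they can also be suspended. Finally, like the formal definitions of \cite{GR}, ours have no priorities between rules. The proof of Lemma~\ref{lem:circle} uses the symmetry of opposition.

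\section{Related Work}
\label{sec:related}

The closest work is \cite{GR}, from which we take the language, the arguments, the attack relation and the closure principle. Its semantics builds on the argumentation semantics for Defeasible Logic \cite{GMAB}. In Defeasible Deontic Logic \cite{GORS}, and in its argumentation treatment \cite{GRR}, a weak permission requires the prohibition to be refuted. A prohibition that is neither proved nor refuted thus leaves a gap. Riveret, Rotolo and Sartor \cite{RRS} address normative completeness by labelling statements on the basis of the labels of arguments. In Theorem~\ref{thm:main}, Closure holds for the extension itself, and the weak permissions it yields serve as premises.

The fixed-point machinery of Section~\ref{sec:wp} is not new. The alternating fixpoint is due to Van Gelder \cite{VG}, and well-founded defeasible logic goes back to Maher and Governatori \cite{MG}. Maier \cite{Maier} defines an antimonotone operator for ambiguity blocking and a stable semantics from its fixed points. Our $\Gamma$ and our exact extensions are deontic counterparts of these. Theorem~\ref{thm:finite} connects them with the wp-semantics.

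We owe two ideas to Papadimitriou and Yannakakis \cite{PY}. One is to ask which dependency structures guarantee a total outcome. The other is to alternate a well-founded computation with interventions in initial components of what remains. Their tie-breaking makes arbitrary choices and can stop at odd cycles. Our construction makes no choices and always ends with no open claims. Dondio and Longo \cite{DL} pursue the related idea of stopping the propagation of undecidedness in abstract argumentation.

Stratification \cite{ABW} excludes all cycles through negation, and Ross \cite{Ross} refines it using constraints on variables. For Defeasible Logic, acyclicity of the dependency graph is a known sufficient condition for deciding every literal \cite{ABGM}. Our condition disregards the cycles that contain opposed claims, and it is both necessary and sufficient for patterns. Theorems~\ref{thm:parity} and~\ref{thm:complexity} show that it behaves differently from the usual cycle conditions, in the role of parity and in complexity.

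\section{Summary}
\label{sec:summary}

We have extended the amended wp-semantics to a polynomial-time, conflict-free semantics in which weak permission is the failure of the corresponding prohibition in every Deontic Argumentation Theory. It makes exceptions to Detachment only on vicious circles. The dependency patterns without vicious circles are exactly those on which the amended wp-semantics always decides every argument, and exactly those on which Closure, Caution and Detachment always determine one extension.

\end{document}
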